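\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ab}{\overline{A}}
\newcommand{\bb}{\overline{b}}
\newcommand{\nb}{\overline{n}}
\newcommand{\Uh}{\widehat{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\hub}{hub}

\title{A Condition-number Lower Bound for Linearly Constrained Composite
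Non-convex Problems with Known Matrices in Low Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimizing $f_0(x)+g(\Ab x+\bb)$ subject to $Ax+b=0$, where $f_0$
is $L_f$-smooth and $g$ is a Lipschitz convex function accessed through its
proximal mapping. Let $\Delta$ bound the initial gap and put
$N=L_f\Delta\eps^{-2}$. When $[\Ab;A]$ has full row rank and condition number
$\kappa$, the method of Liu, Lin and Xu finds a point near an $\eps$-KKT point
with $\widetilde O(\kappa N)$ oracle calls. Their matching lower bound concerns
linear-span methods in dimension of order $\kappa N$. It leaves open whether
the factor $\kappa$ can be removed by preconditioning, or by reusing work
across iterations in a smaller dimension.
We prove that every randomized algorithm needs $\Omega(\kappa N)$ calls in the
worst case, even if it knows the matrices and has unlimited memory, in
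dimension $O(\kappa^{3/2}+\log^2N)$. Here $\kappa$ and $N/\kappa$ must exceed an
absolute constant. This follows from a lower bound for arbitrary prescribed
matrices of full row rank, stated through their singular values. Without the
regularizer, $O(N)$ calls suffice in the same model. The dimension has to grow
polynomially with $\kappa$; we leave open the best exponent, which lies between
$1$ and $3/2$.
\end{abstract}

\section{Introduction}
First-order methods (FOMs) for problems involving linear operators are often
compared by how their cost grows with a condition number. We ask whether this
growth belongs to the problem or only to the way the operators are accessed.
The problem we study is
\begin{equation}\label{eq:P}
\min_{x\in\RR^d}\ F_0(x):=f_0(x)+g(\Ab x+\bb)\quad\text{s.t.}\quad Ax+b=0,
\tag{P}
\end{equation}
where $\Ab\in\RR^{\nb\times d}$ and $A\in\RR^{n\times d}$. We allow $n=0$.

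\begin{assumption}\label{ass}
The data of \eqref{eq:P} have the following properties.
\begin{itemize}
\item[\rm(a)] $\nabla f_0$ is $L_f$-Lipschitz on $\RR^d$.
\item[\rm(b)] $g:\RR^{\nb}\to\RR$ is convex and $l_g$-Lipschitz for some $l_g>0$.
\item[\rm(c)] The stacked matrix $[\Ab;A]$ has full row rank.
\item[\rm(d)] A feasible point $x^{(0)}$ is given, and
$F_0(x^{(0)})-\inf_{\RR^d}F_0\le\Delta$.
\end{itemize}
\end{assumption}

Write $\kappa$ for the ratio of the extreme singular values of $[\Ab;A]$, and
set $N:=L_f\Delta\eps^{-2}$. Liu, Lin and Xu \cite{LLXupper} designed an inexact
proximal gradient method, PG-RPD, that reaches a neighborhood of an $\eps$-KKT
point with $\widetilde O(\kappa N)$ gradients, proximal steps and matrix-vector
products. In \cite{LLXlower} they proved a lower bound $\Omega(\kappa N)$ for
methods whose iterates stay in certain linear spans.

This pair of results leaves room for a large improvement. PG-RPD solves about
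$N$ convex subproblems, which share the same matrices and the same $g$ and
differ only in a linear term. It pays the factor $\kappa$ for each of them.
When $N$ is much larger than $d$, one could read the matrices with $d$ products,
factor them, and keep everything learned about $g$. One might then hope for a
cost such as $N+\mathrm{poly}(d,\kappa)$. The instance in \cite{LLXlower} does
not exclude this. Its dimension is of order $\kappa N$, and an algorithm that
knows its matrices and its $\ell_1$ regularizer solves it with $O(N)$ gradients.

To address the question, we give the algorithm $(\Ab,A,\bb,b)$ explicitly and
charge only for calls to
\begin{equation}\label{eq:oracle}
\mathrm{ORACLE}(x,y,\eta)=\Big(f_0(x),\ \nabla f_0(x),\ \prox_{\eta g}(y),\
g\big(\prox_{\eta g}(y)\big)\Big),\qquad \eta>0,
\end{equation}
where $\prox_{\eta g}(y)=\arg\min_{y'}\{g(y')+\|y'-y\|^2/(2\eta)\}$. Two such
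calls simulate one call of the oracle in \cite{LLXupper}.

\subsection{Construction framework}
Since the matrices are known, the difficulty must be stored in $g$. Since the
dimension is small, it must be renewed many times in the same coordinates. Our
construction has three parts. Let $T$ be the desired cost of one outer iteration.

The first part is a \emph{lock}. It is a random subspace in dimension
$O(T^{3/2})$ that determines about $\sqrt T$ vectors, called keys. Finding all
the keys approximately takes $\Omega(T^{3/2})$ projections onto the subspace.

The second part packs many independent locks into one convex function. An
address variable selects the lock, and each proximal call, with any step size,
can be answered by one projection onto one subspace. In this packing the
addresses must be about $\sqrt T$ apart. Moving to the next lock therefore uses
about $\sqrt T$ units of the objective gap, which is why each lock carries that
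many keys.

The third part is a smooth function that makes the algorithm find all the keys
in order. It is organized like a binary counter and uses $O(\log^2N)$ extra
variables. The losses at its successive scales are summable.

\subsection{Contributions}
Let $B=\Ab P_{\ker A}$, with singular values
$\sigma_1\ge\dots\ge\sigma_{\nb}>0$, and define
\begin{equation}\label{eq:kappaj}
\kappa_j:=\sigma_j/\sigma_{\nb+1-j},\qquad 1\le j\le\nb/2 .
\end{equation}
One has $\kappa_j\le\kappa_1\le\kappa$, because
$\|B^\top u\|=\min_{u'}\|\Ab^\top u+A^\top u'\|$.

Our main result, Theorem~\ref{thm:main}, applies to any prescribed matrices
satisfying Assumption~\ref{ass}(c). Suppose that $\tau\ge C$, $N\ge C\tau$, and
$\kappa_j\ge\tau$ for some $j\ge C(\tau^{3/2}+\log^2N)$. Then every randomized
algorithm needs $\Omega(\tau N)$ calls to \eqref{eq:oracle}, in the worst case
over $f_0$ and $g$, to come within distance $\sqrt{\Delta/L_f}$ of a feasible
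$\eps$-KKT point. All constants are absolute.

In particular, for $\kappa\ge C$ and $N\ge C\kappa$, PG-RPD is optimal up to
logarithmic factors among all algorithms, already in dimension
$O(\kappa^{3/2}+\log^2N)$. Preconditioning, warm starts and stored cuts cannot
improve its worst-case order.

The theorem also sharpens the answer to the main question of \cite{LLXlower},
namely whether a nonsmooth convex regularizer makes a linearly constrained
problem harder. For linear-span methods in high dimension, smooth and composite
problems with the same joint condition number have the same complexity up to
logarithmic factors. With known matrices they differ by the factor $\kappa$.

There are two limitations. The hard regularizer is a general convex function
given by an oracle, so we obtain no such bound for an explicitly known $g$.
Also, in dimension $d$ our lower bound is $\min\{\kappa,d^{2/3}\}N$, whereas the
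upper bound is $\min\{\kappa,d\}N$ up to logarithmic factors. They do not match
when $\kappa\gg d^{2/3}$.

\subsection{Notations and definitions}
The letters $c,C$ denote positive absolute constants that may change between
occurrences. Norms are Euclidean or spectral, and $P_H$ is the orthogonal
projector onto $H$. A \emph{uniform} subspace or unit vector has the
rotation-invariant law. For a linear map $\Psi$ and a subspace $H$, we write
$\vol(\Psi|H)$ for the factor by which $\Psi$ multiplies volumes in $H$.

\begin{definition}\label{def:kkt}
A point $x^*$ is an $\eps$-KKT point of \eqref{eq:P} if $Ax^*+b=0$ and
\[
\dist\big(0,\ \nabla f_0(x^*)+\Ab^\top\partial g(\Ab x^*+\bb)
+\operatorname{range}(A^\top)\big)\le\eps .
\]
A $(\delta,\eps)$-KKT point is a point within distance $\delta$ of an
$\eps$-KKT point.
\end{definition}

The definition in \cite{LLXupper} allows $\|Ax^*+b\|\le\eps$, although the point
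$x^*$ produced in the analysis of PG-RPD is exactly feasible.
Corollary~\ref{cor:diag} holds under either definition.

An \emph{algorithm} chooses each query, and its output, as a Borel function of
a random seed and the previous answers. It is not restricted in any other way.

We use the following standard facts; see \cite{Ball,DS,Vershynin}. If $u$ is a
uniform unit vector in $\RR^\nu$ and $v$ is a fixed unit vector, then
\begin{equation}\label{eq:cap}
\PP(\ip uv\ge s)\le \exp(-\nu s^2/2),\qquad s\ge0 .
\end{equation}
A $1$-Lipschitz function of $u$, minus its mean, has sub-Gaussian norm at most
$C/\sqrt\nu$. The squared norm of the projection of $u$ onto an $i$-dimensional
subspace has the law $\mathrm{Beta}(i/2,(\nu-i)/2)$. Finally, for $i\le\nu$, the
singular values of a standard Gaussian $\nu\times i$ matrix all lie within
$\sqrt i+s$ of $\sqrt\nu$ with probability at least $1-2\exp(-s^2/2)$.

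\subsection{Organization}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:lower}
constructs the hard instances and proves the lower bound.
Section~\ref{sec:upper} compares it with upper bounds, and
Section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}
We review the closest results and explain why they do not cover our setting.

The product $\kappa N$ appears in the lower bound of Sun and Hong \cite{SunHong}
for distributed smooth optimization. It was extended to composite problems in
\cite{LLXlower,Zhu}. These constructions reveal a bounded number of new blocks
of coordinates per iteration and need a dimension at least proportional to $N$.
Convex counterparts are given in \cite{OuyangXu,Salim}. In all of these works
the matrices are accessed through products.

For unconstrained smooth problems, Carmon et al.\ \cite{Carmon} proved the
randomized bound $\Omega(N)$ in high dimension. Low-dimensional bounds based on
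hidden paths go back to Vavasis \cite{Vavasis}; see also \cite{BM}. The order
$\eps^{-2}$ has recently been obtained in fixed dimension \cite{Seven,Fixed}.
Our smooth function belongs to this family of hidden-path constructions. It
uses more dimensions than \cite{Seven}, but it allows a costly convex problem
to be inserted at a constant fraction of its steps. Those results contain no
condition number, and we do not use them.

Lower bounds for proximal oracles were developed by Woodworth and Srebro
\cite{WS} for convex finite sums, using randomly rotated chains in high
dimension. Separate deterministic $\Omega(\eps^{-2})$ bounds for gradient and
proximal calls in nonconvex composite optimization appear in \cite{Barrier}.

Randomized matrix-vector lower bounds for a single linear algebra problem are
proved in \cite{SER,BHSW,DEM}. We borrow two ideas from this literature. The
first is that the unobserved part of an invariant random matrix is again
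invariant \cite{BHSW}. The second is to control adaptive queries by moments of a
likelihood ratio \cite{SER}. A single hidden matrix is learned after $d$
queries, so it cannot by itself give a bound larger than $d$.

\section{Lower complexity bound with known matrices}\label{sec:lower}
Throughout this section $T$ is an integer larger than a sufficiently large
absolute constant. Let $i_0$ be the least integer with $2^{i_0-1}\ge\sqrt T$,
and put
\begin{equation}\label{eq:sizes}
k=2^{i_0-1},\qquad r=20k,\qquad m=Tr .
\end{equation}
Thus $m\le40T^{3/2}$ and $m\le r^3$. An absolute constant $C_0\ge1$ will be
specified in \eqref{eq:C0}. In terms of it, set
\begin{equation}\label{eq:constants}
\lambda=10^{-4}/C_0,\qquad \Gamma=40C_0,\qquad
Y=4C_0\Gamma T/\sqrt\lambda,\qquad R=6\sqrt Y .
\end{equation}

\subsection{Number of projections for opening one lock}
Let $E_0,E_+,E_-$ be the three coordinate subspaces of
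$\RR^{2r}\times\RR^m\times\RR^m$, and identify $E_0$ with $\RR^{2r}$. Let
$\Lambda$ be a uniform subspace of dimension $m+r$, and define
\[
U=U(\Lambda):=P_{E_0}\big(\Lambda\cap(E_0\oplus E_+)\big).
\]
Then $U$ is a uniform $r$-dimensional subspace of $E_0$. We show that
projections onto $\Lambda$ reveal $U$ slowly. The first lemma treats one query.

\begin{lemma}\label{lem:one}
Let $\nu\ge Cr$. In a Euclidean space of dimension $2\nu$, fix a unit vector $v$
and a subspace $H$ with $|\dim H-\nu|\le r$. Let $\Lambda'$ be a uniform
$\nu$-dimensional subspace, and let $\mathsf s,\mathsf n$ be the normalizations
of $P_{\Lambda'}v$ and $v-P_{\Lambda'}v$. Define $J(H)\ge0$ by
\begin{equation}\label{eq:J}
J(H)^2=\|P_H\mathsf n\|^2\big(1-\|P_H\mathsf s\|^2\big)
+\ip{P_H\mathsf s}{\mathsf n}^2 .
\end{equation}
Then $J(H)>0$ almost surely, and $\EE\,(2J(H))^{\pm8r}\le\exp(Cr^2/\nu)$.
\end{lemma}

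\begin{proof}
We can write $\mathsf s=\sqrt\vartheta\,v+\sqrt{1-\vartheta}\,w$ and
$\mathsf n=\sqrt{1-\vartheta}\,v-\sqrt\vartheta\,w$, where
$\vartheta\sim\mathrm{Beta}(\nu/2,\nu/2)$ and $w$ is an independent uniform unit
vector in $v^\perp$. Put $\alpha=\|P_Hv\|^2$, $\beta=\|P_Hw\|^2$ and
$\zeta=\ip{P_Hv}w$. The pairs $(P_H\mathsf s,P_H\mathsf n)$ and $(P_Hv,P_Hw)$
have the same Gram determinant $\alpha\beta-\zeta^2$. Hence
\[
J(H)^2=\|P_H\mathsf n\|^2-(\alpha\beta-\zeta^2)
=(1-\vartheta)\alpha+\vartheta\beta-\alpha\beta
-2\sqrt{\vartheta(1-\vartheta)}\,\zeta+\zeta^2 .
\]
We have $\EE\vartheta=1/2$, $\EE\beta=(\dim H-\alpha)/(2\nu-1)$, $\EE\zeta=0$
and $\EE\zeta^2\le1/(2\nu-1)$. Therefore
\[
\EE J(H)^2=\tfrac14+(\tfrac12-\alpha)(\EE\beta-\tfrac12)+\EE\zeta^2 ,
\]
and $Z:=4J(H)^2-1$ satisfies $|\EE Z|\le Cr/\nu$ for every value of $\alpha$.
Moreover, $Z$ differs from a constant by at most
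$4(|\vartheta-\EE\vartheta|+|\beta-\EE\beta|+2|\zeta|)$. So $Z-\EE Z$ has
sub-Gaussian norm at most $C/\sqrt\nu$. Since $\nu\ge Cr$, this gives
\begin{equation}\label{eq:subg}
\EE \exp(sZ)\le \exp(Cr^2/\nu)\ \text{ for }|s|\le8r,\qquad
\EE \exp(8rZ^2)\le \exp(Cr^2/\nu),
\end{equation}
and $\PP(Z<-1/2)\le2\exp(-c\nu)$. The positive moment is bounded by using
$(1+Z)^{4r}\le \exp(4rZ)$.

For the negative moment, first note that \eqref{eq:J} implies
\[
J(H)^2\ge\vartheta\,(1-\vartheta)\,\|P_{H\cap v^\perp}w\|^2\,
\|P_{H^\perp\cap v^\perp}w\|^2 .
\]
Each of the four factors has a law $\mathrm{Beta}(a_1,a_2)$ with $a_1\ge\nu/4$
and $a_1+a_2\le\nu$. For an integer $1\le i\le\nu/8$, its moment of order $-i$
equals $\prod_{l=1}^i(a_1+a_2-l)/(a_1-l)\le8^i$. Thus $J(H)>0$ almost surely,
and H\"older's inequality gives $\EE(1+Z)^{-8r}\le C^r$. By the Cauchy--Schwarz
inequality, the event $Z<-1/2$ contributes at most $C^r\exp(-c\nu)\le C/\nu$ to
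$\EE(1+Z)^{-4r}$. On its complement, $(1+Z)^{-4r}\le\exp(-4rZ+4rZ^2)$. The
expectation of this bound is at most $\exp(Cr^2/\nu)$, by \eqref{eq:subg} and
the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:density}
Suppose a deterministic procedure makes $q\le m/2$ adaptive queries to
$P_\Lambda$. Given the answers, $U$ has a conditional density $\mathcal L$ with
respect to the uniform law. It can be chosen so that, for every fixed
$r$-dimensional subspace $V\subset E_0$,
\[
\EE\,\mathcal L(V)^2\le\exp(Cqr^2/m).
\]
\end{lemma}

\begin{proof}
After $t$ queries, the procedure is given orthonormal vectors
$\mathsf s_1,\mathsf n_1,\dots,\mathsf s_t,\mathsf n_t$, with
$\mathsf s_i\in\Lambda$ and $\mathsf n_i\in\Lambda^\perp$. Let $\mathcal R_t$ be
their orthogonal complement. Its dimension is $2\nu$, where
$\nu=m+r-t\ge m/2$. The next query reduces to a unit vector
$v\in\mathcal R_t$; we choose one by a fixed rule if the query is redundant. The
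answer is equivalent to the pair $\mathsf s=\mathsf s_{t+1}$,
$\mathsf n=\mathsf n_{t+1}$ of Lemma~\ref{lem:one}. By induction and invariance
under rotations fixing the revealed vectors,
$\Lambda_t:=\Lambda\cap\mathcal R_t$ is conditionally a uniform
$\nu$-dimensional subspace of $\mathcal R_t$.

For a fixed subspace $V\subset E_0$ of any dimension, define
\[
H_0^V=V\oplus E_+,\qquad
H_{t+1}^V=P_{\mathcal R_{t+1}}\big(H_t^V\cap\mathsf n^\perp\big).
\]
Write $H_t^0$ when $V=\{0\}$. On $\mathcal R_t\cap\mathsf n^\perp$, the projector
$P_{\mathcal R_{t+1}}$ equals $I-\mathsf s\mathsf s^\top$. Hence, for
$H\subset\mathcal R_t$, formula \eqref{eq:J} can be written as
\begin{equation}\label{eq:Jvol}
J(H)=\|P_H\mathsf n\|\cdot
\vol\big(P_{\mathcal R_{t+1}}|H\cap\mathsf n^\perp\big).
\end{equation}
By induction and Lemma~\ref{lem:one}, almost surely $J(H_t^V)>0$ and
$\dim H_t^V=\nu-r+\dim V$.

Next we define linear maps $\Psi_t:E_0\to H_t^{E_0}\cap(H_t^0)^\perp$, starting
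from the identity. To obtain $\Psi_{t+1}x$, add to $\Psi_tx$ a vector of $H_t^0$
that makes the sum orthogonal to $\mathsf n$. Project the sum onto
$\mathcal R_{t+1}$, and take its component orthogonal to $H_{t+1}^0$. The result
does not depend on the vector added, and $H_t^V=\Psi_tV\oplus H_t^0$. We claim
that
\begin{equation}\label{eq:volrec}
\vol(\Psi_{t+1}|V)=\vol(\Psi_t|V)\,J(H_t^V)/J(H_t^0).
\end{equation}
To see this, take an orthonormal basis of $H_t^0\cap\mathsf n^\perp$. Append the
corrected vectors obtained from $\Psi_tx_i$, where the $x_i$ form an orthonormal
basis of $V$. This gives a basis of $H_t^V\cap\mathsf n^\perp$; call its volume
$\mathcal V$. The unit vector along $P_{H_t^0}\mathsf n$ has distance
$\|P_{H_t^0}\mathsf n\|/\|P_{H_t^V}\mathsf n\|$ from this subspace. Adding it to
the basis gives volume $\vol(\Psi_t|V)$. Thus
\[
\vol(\Psi_t|V)=\mathcal V\,\|P_{H_t^0}\mathsf n\|/\|P_{H_t^V}\mathsf n\| .
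\]
Projecting the basis onto $\mathcal R_{t+1}$ instead gives
\[
\mathcal V\cdot\vol\big(P_{\mathcal R_{t+1}}|H_t^V\cap\mathsf n^\perp\big)
=\vol\big(P_{\mathcal R_{t+1}}|H_t^0\cap\mathsf n^\perp\big)\cdot
\vol(\Psi_{t+1}|V).
\]
These two identities and \eqref{eq:Jvol} prove \eqref{eq:volrec}. In particular,
$\Psi_t$ is an isomorphism.

If $x\in U$, then $\Psi_tx+H_t^0$ meets $\Lambda_t$. This is the definition of
$U$ when $t=0$. It persists because a vector of $\Lambda_t$ is orthogonal to
$\mathsf n$ and projects into $\Lambda_{t+1}$. So $\Psi_tU$ is contained in the
orthogonal projection of $\Lambda_t\cap H_t^{E_0}$ onto $\Psi_tE_0$. Given the
answers, that projection is a uniform $r$-dimensional subspace of $\Psi_tE_0$.
It equals $\Psi_tU$, since the dimensions agree.

The conditional density of $U$ is therefore the Jacobian of the map
$V\mapsto\Psi_tV$ between Grassmannians. In orthonormal bases adapted to $V$ and
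$\Psi_tV$, the map $\Psi_t$ is block triangular, with $r\times r$ diagonal blocks
$\Psi'$ and $\Psi''$. The tangent map is $G\mapsto\Psi''G(\Psi')^{-1}$. So the
density is
\[
\mathcal L_t(V)=\Big|\frac{\det\Psi''}{\det\Psi'}\Big|^r
=\Big(\frac{\vol(\Psi_t|E_0)}{\vol(\Psi_t|V)^2}\Big)^r .
\]
By \eqref{eq:volrec},
\[
\frac{\mathcal L_{t+1}(V)^2}{\mathcal L_t(V)^2}
=\big(2J(H_t^{E_0})\big)^{2r}\big(2J(H_t^0)\big)^{2r}\big(2J(H_t^V)\big)^{-4r}.
\]
Apply H\"older's inequality with exponents $4,4,2$ and Lemma~\ref{lem:one}. The
conditional expectation of this ratio is at most $\exp(Cr^2/m)$. Since
$\mathcal L_0=1$, the lemma follows.
\end{proof}

Given $\Lambda$, draw $\Uh$ uniformly among the $r$-dimensional subspaces of
$E_0$ with $\|P_{\Uh}-P_U\|\le\lambda$. This perturbation makes the joint law of
$(\Lambda,\Uh)$ absolutely continuous with respect to the product of its
marginals. Let $\mathsf e_1,\dots,\mathsf e_k$ be the first $k$ coordinate
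vectors of $E_0$.

\begin{definition}
The pair $(\Lambda,\Uh)$ is a \emph{lock}, and the vectors $20P_{\Uh}\mathsf e_l$,
$l=1,\dots,k$, are its \emph{keys}. The lock is \emph{regular} if the following
conditions hold.
\begin{itemize}
\item[(R1)] Every unit vector $u\in U$ extends to a vector $(u,u_+,0)\in\Lambda$
of norm at most $10\sqrt T$. Every unit vector $u\in E_0\cap U^\perp$ extends to
a vector $(u,0,u_-)\in\Lambda^\perp$ of norm at most $10\sqrt T$.
\item[(R2)] For each $l\le k$, the projection of $\mathsf e_l$ onto
$K_l:=\operatorname{span}\{\mathsf e_i,P_{\Uh}\mathsf e_i:i<l\}$ has norm at
most $1/3$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:regular}
A lock is regular with probability at least $1/2$.
\end{lemma}

\begin{proof}
The space $\Lambda\cap(E_0\oplus E_+)$ is distributed as the range of a standard
Gaussian $(2r+m)\times r$ matrix. Except with probability $C\exp(-cr)$, this
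matrix has norm at most $3\sqrt m$, and its first $2r$ rows have least singular
value at least $0.3\sqrt r$. This gives the first half of (R1). The same
argument applies to $\Lambda^\perp\cap(E_0\oplus E_-)$. Its projection onto $E_0$
has dimension $r$ and is orthogonal to $U$, so it equals $E_0\cap U^\perp$.

The part of $K_l$ orthogonal to $\mathsf e_1,\dots,\mathsf e_{l-1}$ is a uniform
$(l-1)$-dimensional subspace of their complement. Hence
$\EE\|P_{K_l}\mathsf e_l\|^2\le1/39$. By concentration, (R2) fails with
probability at most $Ck\exp(-cr)$.
\end{proof}

Consider the following game against a lock. In one \emph{move}, the player
either queries $P_\Lambda$ or guesses the first key that it has not yet obtained.
If the guess is at distance less than $4$ from that key, the player receives the
key exactly. Otherwise it learns that the guess failed. The player wins upon
obtaining all $k$ keys.

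\begin{lemma}\label{lem:game}
There is an absolute constant $c_1>0$ with the following property. If the lock
is conditioned on being regular, then any deterministic player wins within
$q=\lfloor c_1m\rfloor$ moves with probability at most $1/20$.
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the event that (R2) holds and the player wins within $q$
moves. We first bound its probability under the law $\PP_0$ for which $\Lambda$
and $\Uh$ are independent and uniform.

Condition on $\Lambda$ and the first $l-1$ keys. They determine $K_l$ and the
restriction of $P_{\Uh}$ to $K_l$. They also determine the list of at most $q$
guesses that the player would make for key $l$ until one succeeds. The space
$\Uh\cap K_l^\perp$ is conditionally uniform of half dimension in
$E_0\cap K_l^\perp$. Put $v=P_{K_l^\perp}\mathsf e_l$. Then
\[
P_{\Uh}\mathsf e_l=P_{\Uh}P_{K_l}\mathsf e_l+\vartheta v
+\sqrt{\vartheta(1-\vartheta)}\,\|v\|\,w .
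\]
Here $\vartheta$ has a symmetric Beta law with parameter at least $r/4$, and $w$
is an independent uniform unit vector in a space of dimension at least $r$.

Suppose the $l$-th condition of (R2) holds. Except with probability
$C\exp(-cr)$, we have $\vartheta\in[1/4,3/4]$. Given such a $\vartheta$, the key
is uniform on a sphere of radius at least $8$. A ball of radius $4$ meets this
sphere inside a cap of angular radius $\pi/3$. By \eqref{eq:cap} and
$q\le r^3$, key $l$ is obtained with conditional probability at most
$Cq\exp(-cr)\le\exp(-cr/2)$. Multiplying over $l\le k=r/20$ gives
$\PP_0(\mathcal W)\le\exp(-c_2r^2)$ for an absolute constant $c_2>0$.

The unconditioned law of a lock has density $\mathcal K(U(\Lambda),\Uh)$ with
respect to $\PP_0$, where the kernel $\mathcal K$ is symmetric and integrates to
one in each argument. For fixed $\Uh$, the game is a deterministic procedure with
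at most $q$ queries to $P_\Lambda$, and their answers determine $\mathcal W$. We
take $c_1\le1/2$ and apply Lemma~\ref{lem:density} for each $\Uh$. The
Cauchy--Schwarz and Jensen inequalities give
\begin{align*}
\PP(\mathcal W)
&=\EE_0\Big[\mathbf 1_{\mathcal W}\int\mathcal K(V,\Uh)\mathcal L(V)\,dV\Big]\\
&\le\PP_0(\mathcal W)^{1/2}
\Big(\EE_0\int\mathcal K(V,\Uh)\mathcal L(V)^2\,dV\Big)^{1/2}
\le\exp\big((Cc_1-c_2)r^2/2\big).
\end{align*}
For small $c_1$ and large $T$ this is at most $1/40$. By
Lemma~\ref{lem:regular}, conditioning on regularity at most doubles it.
\end{proof}

\subsection{A convex regularizer containing many locks}
Fix integers $p\ge h\ge i_0$ and let $E=2^{h-i_0}$. Draw $E$ independent locks
$(\Lambda_e,\Uh_e)$, each conditioned on being regular. Choose \emph{addresses}
$a_1,\dots,a_E\in\RR^p$ with
\[
\|a_e\|\le R,\qquad \|a_e-a_{e'}\|\ge R/2=3\sqrt Y\quad(e\ne e').
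\]
They exist because a maximal $R/2$-separated subset of this ball has at least
$2^p$ points.

Let $\hub_s(a)$ equal $\|a\|^2$ if $\|a\|\le s$, and $2s\|a\|-s^2$ otherwise. For
$a\in\RR^p$ and $y\in\RR^{2r+2m}$, define
\begin{equation}\label{eq:gamma}
\begin{aligned}
\gamma_0(a,y)&=\hub_{2R}(a)+2(\|y\|-Y)_+,\\
\gamma_e(a,y)&=2\ip{a_e}a-\|a_e\|^2+\dist(y,\Lambda_e),\qquad 1\le e\le E,\\
\gamma&=\max\{\gamma_0,\gamma_1,\dots,\gamma_E\}.
\end{aligned}
\end{equation}
The function $\gamma$ is convex, nonnegative and $C\sqrt T$-Lipschitz, and
$\gamma(0)=0$.

\begin{lemma}\label{lem:prox}
The following statements hold.
\begin{itemize}
\item[\rm(a)] If $e\ge1$ and $\gamma_e(a,y)\ge\gamma_0(a,y)$, then
$\|a-a_e\|^2\le\min\{Y,\dist(y,\Lambda_e)\}$. At each point this happens for at
most one $e\ge1$.
\item[\rm(b)] For any $\eta>0$ and any $(a,y)$, the point
$\prox_{\eta\gamma}(a,y)$ and the value of $\gamma$ there can be computed with at
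most one query to one of the projectors $P_{\Lambda_e}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $D_e(a)=\hub_{2R}(a)-2\ip{a_e}a+\|a_e\|^2$. The hypothesis gives
\[
D_e(a)\le\dist(y,\Lambda_e)-2(\|y\|-Y)_+\le\min\{Y,\dist(y,\Lambda_e)\}.
\]
The function $D_e$ equals $\|a-a_e\|^2$ on the ball of radius $R$ about $a_e$. By
convexity it is at least $R^2>Y$ outside this ball. This proves the bound, and
the separation of the addresses gives uniqueness.

(b) Compute $\xi_0=\prox_{\eta\gamma_0}(a,y)$, which needs no query. If its
address is farther than $\sqrt Y$ from every $a_e$, then
$\gamma(\xi_0)=\gamma_0(\xi_0)$ by (a). Since $\gamma\ge\gamma_0$, the answer is
$\xi_0$.

Otherwise, let $a_e$ be the unique nearby address. Put
$\widetilde\gamma=\max\{\gamma_0,\gamma_e\}$ and
$\xi=\prox_{\eta\widetilde\gamma}(a,y)$. If $\gamma_e(\xi)<\gamma_0(\xi)$, then
$\xi$ locally minimizes the proximal problem of $\gamma_0$, so $\xi=\xi_0$. If
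not, (a) applies at $\xi$. In both cases the address of $\xi$ is within $\sqrt Y$
of $a_e$. Thus $\gamma(\xi)=\widetilde\gamma(\xi)$, and since
$\gamma\ge\widetilde\gamma$, the answer is $\xi$.

Finally, $\widetilde\gamma$ depends on its second argument only through the norms
of its projections onto $\Lambda_e$ and $\Lambda_e^\perp$. Hence the second
component of $\xi$ is a combination of $P_{\Lambda_e}y$ and $y-P_{\Lambda_e}y$.
Its coefficients, the address of $\xi$ and the value $\gamma(\xi)$ are determined
by $a$, $\eta$ and the norms of these two vectors.
\end{proof}

\subsection{A smooth function that requires every key}
\paragraph{Stages.}
Define sequences of levels by $\mathbf s_1=(0,1)$ and
$\mathbf s_i=(\mathbf s_{i-1},\mathbf s_{i-1},i)$. For example,
$\mathbf s_3=(0,1,0,1,2,0,1,0,1,2,3)$. The positions $t=1,\dots,M$ of
$\mathbf s_h$ are the \emph{stages}, where $M<2^{h+1}$. A stage $t$ of level $i$
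has scale $\rho_t=2^{2i/3}$. Stages of level $0$ are \emph{lock stages}, and the
others are \emph{ordinary}. We append a terminal stage $M+1$.

A copy of $\mathbf s_i$ in this recursion is an \emph{$i$-block}. There are $E$
blocks with $i=i_0$, and each has $k$ lock stages. We assign the $e$-th lock to
the $e$-th of these blocks. Let $e(t)$ be the index of the last $i_0$-block that
begins at or before $t$.

\paragraph{Variables.}
The variable $X$ consists of $2h$ registers $w_{i,1},w_{i,2}\in\RR^p$ for
$1\le i\le h$, an address $a\in\RR^p$, and
$z=(z_0,z_+,z_-)\in\RR^{2r}\times\RR^m\times\RR^m$. Its dimension is
\begin{equation}\label{eq:d0}
d_0=(2h+1)p+2r+2m .
\end{equation}
Each stage $t\le M$ uses one register, denoted by $w^t$. Lock stages use $z_0$,
which we regard as a register of scale $1$. The last stage of an $i$-block uses
$w_{i,1}$ or $w_{i,2}$, according as this block comes first or second in its
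$(i+1)$-block. Stage $M$ uses $w_{h,1}$. The registers $w_{i,1},w_{i,2}$ have
scale $2^{2i/3}$.

Each stage $t\le M$ has a \emph{target} $v_t$ and a \emph{key} $u_t$. For an
ordinary stage, $u_t=v_t$ is uniform on the sphere of radius $20\rho_t$,
independently of everything else. For the $l$-th lock stage assigned to lock $e$,
\[
v_t=20\mathsf e_l,\qquad u_t=P_{\Uh_e}v_t .
\]

\paragraph{The function.}
Fix four smooth functions on $[0,\infty)$:
\begin{itemize}
\item $\chi$ is nonincreasing, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$;
\item $\theta$ is nondecreasing, equal to $-3$ on $[0,1]$ and to $0$ on
$[4,\infty)$, with $\theta'\ge1$ on $[2,3]$;
\item $\psi$ is nondecreasing, equal to $s^2/2$ on $[0,51]$ and constant on
$[52,\infty)$;
\item $\omega$ vanishes on $[0,30]$, with $0\le\omega'\le1$ and $\omega'=1$ on
$[31,\infty)$.
\end{itemize}
Put
\[
d_t(X)=\|w^t-u_t\|/\rho_t,\qquad \chi_t=\chi(d_t),\qquad
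\theta_t=\rho_t\theta(d_t),\qquad \psi_t=\rho_t\psi(\|w^t-v_t\|/\rho_t),
\]
and $\psi_{M+1}=0$. The function of stage $t$ is
\[
S_t=\psi_t+2C_0\hub_1(a-a_{e(t)})-o_t ,
\]
where the offsets are given by
\[
o_1=0,\qquad
o_{t+1}=o_t+(11+2\sup\psi)\rho_t+4C_0\|a_{e(t+1)}-a_{e(t)}\| .
\]
The level rises by at most one between consecutive stages, and $\hub_1$ is
$2$-Lipschitz. Therefore
\begin{equation}\label{eq:mono}
S_t-S_{t+1}\ge11\rho_t\quad\text{everywhere.}
\end{equation}

We combine the stages recursively, starting from the interval $[1,M+1]$. Set
$\Phi_{[t,t]}=S_t$. If $t_1<t_2$, let the \emph{pivot} $t$ be the first stage of
highest level in $[t_1,t_2-1]$, and set
\begin{equation}\label{eq:rec}
\Phi_{[t_1,t_2]}=(1-\chi_t)\,\Phi_{[t_1,t]}+\chi_t\,\Phi_{[t+1,t_2]}+\theta_t .
\end{equation}
This produces a binary tree with leaves $1,\dots,M+1$ and root pivot $M$. Each
$t\le M$ is the pivot of exactly one interval $I_t$.

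For a lock stage, $I_t=[t,t+1]$. If $t$ ends the first $i$-block of an
$(i+1)$-block, then $I_t$ is the whole $(i+1)$-block. For any other ordinary
stage, $I_t$ is the block ending at $t$ together with the next stage. This
description gives three properties.
\begin{itemize}
\item[(T1)] No stage of $I_t$ other than $t$ uses the register $w^t$.
\item[(T2)] Along a downward path the levels of pivots do not increase, and each
level occurs at most twice.
\item[(T3)] If $t$ has level $i$, then $I_t$ has at most $2^{i+1-i'}$ stages of
each level $i'\le i+1$ and none of a higher level. On $I_t$, the index $e(\cdot)$
is constant if $i<i_0$, and otherwise changes at most $2^{i+1-i_0}$ times.
\end{itemize}

Write $\Phi=\Phi_{[1,M+1]}$ and
$\varpi(a)=\int_0^{\|a\|}2\min\{s,(4R-s)_+\}\,ds$. Thus $0\le\varpi\le8R^2$, and
$\varpi$ agrees with $\hub_{2R}$ on the ball of radius $2R$. Define
\begin{equation}\label{eq:phi}
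\varphi(X)=\Phi(X)+\sum_{w}\rho\,\omega(\|w\|/\rho)
+\tfrac\lambda2\|z_+\|^2+\tfrac12\|z_-\|^2-\varpi(a).
\end{equation}
The sum runs over all registers $w$, including $z_0$, and $\rho$ is the scale of
$w$.

We can now specify $C_0$. Ordinary pivots do not involve $z_0$. Hence
$\nabla_{z_0}\Phi$ is a convex combination of $0$ and the vectors
$\nabla_{z_0}\Phi_{[t,t+1]}$ for lock stages $t$. For such $t$ we have
$e(t)=e(t+1)$, so the address terms cancel in $S_t-S_{t+1}$. It follows that
$\|\nabla_{z_0}\Phi\|\le C_*$, where $C_*$ depends only on $\chi,\theta,\psi$.
Also, $\nabla_{z_0}\Phi=0$ when $\|z_0\|\ge72$. We set
\begin{equation}\label{eq:C0}
C_0=64+144C_* .
\end{equation}

\begin{lemma}\label{lem:smooth}
In \eqref{eq:rec}, $\Phi_{[t_1,t]}\ge\Phi_{[t+1,t_2]}$ everywhere. Moreover,
$\nabla\varphi$ is $L_*$-Lipschitz and $\varphi(0)-\inf\varphi\le C_1(2^h+T)$,
where $L_*\ge1$ and $C_1$ are absolute constants.
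\end{lemma}

\begin{proof}
Let $t$ have level $i$. All pivots below it on the left have smaller levels. By
\eqref{eq:mono}, (T2) and $-3\rho_s\le\theta_s\le0$,
\[
\Phi_{[t_1,t]}\ge S_t-6\sum_{i'<i}2^{2i'/3}\ge S_t-11\rho_t\ge S_{t+1}
\ge\Phi_{[t+1,t_2]} .
\]
In the same way, both children lie between $S_{t_2}-C\rho_t$ and $S_{t_1}$. By
(T3), the scales of the stages in $I_t$ sum to at most $C2^i$. Since
$R\le C2^{i_0}$, the lengths of the address changes in $I_t$ also sum to at most
$C2^i$. Hence
\begin{equation}\label{eq:range}
0\le\Phi_{[t_1,t]}-\Phi_{[t+1,t_2]}\le C2^i .
\end{equation}
The same count gives $o_{M+1}\le C2^h$. Now $\varphi(0)\le S_1(0)\le CR$ and
$\varphi\ge-o_{M+1}-C\rho_M-8R^2$, which proves the bound on the gap.

All functions involved have locally Lipschitz gradients, so it suffices to bound
Hessians almost everywhere. The gradients and Hessians of the $S_t$ are bounded
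by $C$. By \eqref{eq:range}, a pivot of level $i$ increases the larger gradient
bound of its children by at most $C(2^i/\rho_t+1)\le C2^{i/3}$. By (T2), all
gradients at and below this pivot are then at most $C2^{i/3}$. Consequently the
pivot increases the larger Hessian bound of its children by at most
\[
C\big(2^{i/3}/\rho_t+2^i/\rho_t^2+1/\rho_t\big)\le C2^{-i/3}.
\]
These increments have a bounded sum along every path. The other terms of
\eqref{eq:phi} have Hessians bounded by $C$.
\end{proof}

Let $\mathsf D$ be the diagonal matrix that multiplies $z_0$ by $\Gamma\sqrt T$,
multiplies $z_+$ by $\Gamma T$, and fixes the other coordinates. Extend $\gamma$
to $\RR^{d_0}$ by ignoring the ordinary registers. Then
$\gamma(\mathsf DX)=\gamma(a,y)$, where
\begin{equation}\label{eq:y}
y=(\Gamma\sqrt T\,z_0,\ \Gamma T\,z_+,\ z_-).
\end{equation}
The normalized instance is to minimize $\varphi(X)+\gamma(\mathsf DX)$. Its
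approximate stationary points all lie near the last key.

\begin{lemma}\label{lem:stationary}
If $\|\nabla\varphi(X)+\mathsf D\zeta\|\le\lambda$ for some
$\zeta\in\partial\gamma(\mathsf DX)$, then $d_M(X)\le2$.
\end{lemma}

\begin{proof}
Suppose that $d_M(X)>2$.

\emph{Step 1: a register with a large derivative.}
Walk down the tree. At a pivot $s$, go left if $d_s\ge3$, go right if $d_s\le2$,
and stop otherwise. At every pivot passed, $\chi_s\in\{0,1\}$ and
$\nabla\chi_s=0$. So $\nabla\Phi(X)$ is the gradient of the function at the final
node, plus the gradients of the $\theta_s$ passed.

Let $t$ be the pivot or leaf where the walk ends. The walk does not go right at
the root, so $t\le M$. If $t$ is a leaf, the walk went left at pivot $t$. In both
cases $d_t>2$. Write $w=w^t$ and $\rho=\rho_t$. By (T1), the monotonicity of the
four fixed functions, and the first claim of Lemma~\ref{lem:smooth},
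\[
\nabla_w\varphi=\mu_1(w-u_t)+\mu_2(w-v_t)+\mu_3w,\qquad\mu_1,\mu_2,\mu_3\ge0 .
\]
Here $\mu_3=0$ if $\|w\|\le30\rho$, and $\mu_3=1/\|w\|$ if $\|w\|\ge31\rho$. If
$\|w\|<31\rho$, then $\mu_1+\mu_2\ge1/(3\rho)$. This last bound comes from
$\theta_t$ when the walk stops at a pivot, and from $\psi_t$ when it reaches a
leaf.

Let $P=I$ for an ordinary stage and $P=P_{\Uh_{e(t)}}$ for a lock stage, so that
$Pv_t=Pu_t=u_t$. We claim that
\begin{equation}\label{eq:large}
\|w-Pw\|\le\rho\quad\Longrightarrow\quad\|P\nabla_w\varphi\|\ge1/2 .
\end{equation}
Indeed, the hypothesis gives $\|Pw-u_t\|\ge3\rho/2$. For the unit vector $u$
along $Pw-u_t$,
\[
\ip{\nabla_w\varphi}u=(\mu_1+\mu_2)\|Pw-u_t\|+\mu_3\ip{Pw}u .
\]
If $\mu_3>0$, then $\|Pw\|\ge29\rho$ and $\|u_t\|\le20\rho$, so
$\ip{Pw}u\ge\frac{21}{29}\|Pw\|\ge\|w\|/2$. The bounds on the $\mu_i$ now give
\eqref{eq:large}.

Since $\gamma$ ignores the ordinary registers, \eqref{eq:large} is a
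contradiction if $t$ is ordinary. From now on $t$ is a lock stage and $e=e(t)$.

\emph{Step 2: bounds on $z$.}
By Lemma~\ref{lem:prox}(a), $\zeta$ is a convex combination of a subgradient of
$\gamma_0$ and a subgradient of at most one other active piece $\gamma_{e'}$. Let
$\mu\in[0,1]$ be the weight of the latter. If there is no such piece, take
$\mu=0$ and $e'=e$. The $y$-component of $\zeta$ satisfies
$\ip{\zeta_y}y\ge\mu\dist(y,\Lambda_{e'})$. Also,
$\ip{\nabla_{z_0}\varphi}{z_0}\ge\|z_0\|-31-72C_*$. Taking the inner product of
$\nabla\varphi+\mathsf D\zeta$ with $z$ gives
\begin{align*}
&\|z_0\|-31-72C_*+\lambda\|z_+\|^2+\|z_-\|^2+\mu\dist(y,\Lambda_{e'})\\
&\qquad\le\lambda\|z\|
\le\tfrac12\big(\|z_0\|+\lambda\|z_+\|^2+\|z_-\|^2\big)+1 .
\end{align*}
By \eqref{eq:C0},
\begin{equation}\label{eq:apriori}
\|z_0\|+\lambda\|z_+\|^2+\|z_-\|^2+\mu\dist(y,\Lambda_{e'})\le C_0 .
\end{equation}
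Thus $\|y\|\le\Gamma T\|z\|\le3C_0\Gamma T/\sqrt\lambda<Y$. So $\gamma_0$ is
locally independent of $y$, and $\zeta_y\in\Lambda_{e'}^\perp$.

\emph{Step 3: the address selects lock $e$.}
The $a$-component of $\nabla\varphi+\mathsf D\zeta$ is
\[
2C_0\nabla\hub_1(a-a_e)+\nabla(\hub_{2R}-\varpi)(a)-2\mu(a-a_{e'}).
\]
By Lemma~\ref{lem:prox}(a) and \eqref{eq:apriori}, the last term has norm at most
$2\sqrt{C_0}$. The middle term is a nonnegative multiple of $a$ and vanishes for
$\|a\|\le2R$. So its inner product with $a-a_e$ is nonnegative. If
$\|a-a_e\|\ge1$, the component of the whole sum along $a-a_e$ would be at least
$4C_0-2\sqrt{C_0}>\lambda$. Hence $\|a-a_e\|<1$, and the separation of the
addresses gives $e'=e$.

If $\gamma_e>\gamma_0$ at $(a,y)$, then $\mu=1$. Otherwise
$\dist(y,\Lambda_e)\le\|a-a_e\|^2<1$. In both cases
\begin{equation}\label{eq:near}
\dist(y,\Lambda_e)\le C_0,\qquad\zeta_y\in\Lambda_e^\perp .
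\end{equation}

\emph{Step 4: the lock acts as the constraint $z_0\in U(\Lambda_e)$.}
Write $U=U(\Lambda_e)$. Let $u\in E_0\cap U^\perp$ be a unit vector, and pair its
extension in (R1) with $y$. By \eqref{eq:y}, \eqref{eq:apriori} and
\eqref{eq:near},
\[
\Gamma\sqrt T\,|\ip u{z_0}|\le10\sqrt T\big(\dist(y,\Lambda_e)+\|z_-\|\big)
\le20C_0\sqrt T .
\]
So $\dist(z_0,U)\le1/2$, and $\|z_0-Pz_0\|\le1/2+\lambda C_0\le1$.

Now let $u\in U$ be a unit vector with extension $(u,u_+,0)$. The direction
$z'=(u,u_+/\sqrt T,0)$ has norm at most $11$, and $\mathsf D$ maps it into
$\Lambda_e$. Pair it with $\nabla\varphi+\mathsf D\zeta$. By \eqref{eq:near} the
subgradient drops out, so
\[
|\ip{\nabla_{z_0}\varphi}u|\le11\lambda+10\lambda\|z_+\|
\le11\lambda+10\sqrt{\lambda C_0}<1/4 .
\]
Since $\|\nabla_{z_0}\varphi\|\le C_*+1\le C_0$, we get
$\|P\nabla_{z_0}\varphi\|\le1/4+\lambda C_0<1/2$. This contradicts
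\eqref{eq:large}.
\end{proof}

\subsection{Total number of oracle calls}
We now count calls to the oracle \eqref{eq:oracle} for the pair
$(\varphi,\gamma)$.

\begin{lemma}\label{lem:count}
Suppose an algorithm makes at most $Q$ calls, where
$(Q+1)M\exp(-p/4)\le1/10$. Suppose its output satisfies $d_M<4$ with probability
at least $1/2$ over the seed and the random instance. Then $Q+1\ge cT2^h$.
\end{lemma}

\begin{proof}
Regard the output as one more call. Say that a call at $X$ \emph{hits} stage $t$
if $d_t(X)<4$, and $d_s(X)<4$ for every pivot $s$ at which the path from the root
to pivot $t$ turns right. We use two observations.
\begin{itemize}
\item[(H1)] If a call does not hit $t$, then $\varphi(X)$ and $\nabla\varphi(X)$
do not depend on $\psi_{t+1}$, and they are unchanged when $\chi_t$ and
$\theta_t$ are replaced by zero.
\item[(H2)] A call hits a lock stage $t>1$ exactly when it hits $t-1$ and
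$d_t(X)<4$. Whether it hits an ordinary stage does not depend on the keys of the
locks.
\end{itemize}
For (H1), a pivot with $d_s\ge4$ removes its own terms and its whole right
subtree from \eqref{eq:rec}, and leaf $t+1$ lies to the right of pivot $t$. For
(H2), $I_t=[t,t+1]$, so the last right turn above pivot $t$ is at $t-1$, and no
pivot lies below $t$.

Call an ordinary stage $t$ \emph{premature} if some call hits it although no
earlier call hit $t-1$. Consider a second run, with the same seed, in which
$\chi_t,\theta_t,\psi_t$ are replaced by zero, stopped after at most $Q$ calls.
It is independent of $u_t$. By (H1), the two runs have the same query points up
to and including the first call that hits $t-1$ or $t$. So if $t$ is premature,
some query of the second run has $d_t<4$. A ball of radius $4\rho_t$ meets the
sphere of radius $20\rho_t$ inside a cap of angular radius $\arcsin(1/5)$. By
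\eqref{eq:cap}, this event has probability at most $(Q+1)\exp(-p/4)$.

Thus, with probability at least $9/10$, no stage is premature. In that case the
times of first hits are nondecreasing in $t$, by (H2), and a finite time is
strictly larger than the preceding one at every ordinary stage.

For each $e$, condition on the seed, the ordinary keys and all other locks. The
algorithm then defines a deterministic player against lock $e$, as follows.
Proximal answers are computed by Lemma~\ref{lem:prox}(b). Call a lock stage $t$
\emph{tested} by a call if it has not been hit before, and either $t=1$ or the
call hits $t-1$. When a call tests the stage of the player's next key, the player
guesses the $z_0$-component of the query. If a call tests a later stage of lock
$e$, the player gives up. By (H1) and (H2), the outcomes of the guesses suffice
to compute $\varphi$ and $\nabla\varphi$, since the targets of the lock stages
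are known.

By Lemma~\ref{lem:game}, each player wins within $q$ moves with probability at
most $1/20$. By Markov's inequality, the probability that more than $E/2$ players
do so is at most $1/10$. Hence there is an outcome in which the output hits $M$,
no stage is premature, and at most $E/2$ players win within $q$ moves.

In this outcome all stages are hit in order, and a call can test only the first
lock stage not yet hit. So no player gives up, and all of them win. Each call
causes at most one guess and one projection query in total over all players.
Therefore
\[
2(Q+1)\ge qE/2\ge cTr\,2^{h-i_0}\ge cT2^h. \qedhere
\]
\end{proof}

It remains to embed the normalized instance into the prescribed matrices.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ for which the following holds. Fix
$(\Ab,A,\bb,b)$ with $[\Ab;A]$ of full row rank, a feasible $x^{(0)}$, and
$L_f,\Delta,\eps>0$. Put $N=L_f\Delta\eps^{-2}$. Suppose that $\tau$ and the
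integer $j$ satisfy
\[
\tau\ge C,\qquad N\ge C\tau,\qquad
C(\tau^{3/2}+\log^2N)\le j\le\nb/2,\qquad\kappa_j\ge\tau,
\]
with $\kappa_j$ as in \eqref{eq:kappaj}. Let $0\le\delta\le\sqrt{\Delta/L_f}$.
Consider a randomized algorithm that knows these data and makes at most $Q$ calls
to \eqref{eq:oracle}. If, for every $(f_0,g)$ satisfying Assumption~\ref{ass}
with $l_g\le C\sqrt\tau\,\eps/\sigma_{\nb+1-j}$, it returns a $(\delta,\eps)$-KKT
point of \eqref{eq:P} with probability at least $1/2$, then
\[
Q\ge c\,\tau L_f\Delta\,\eps^{-2}.
\]
\end{theorem}

\begin{proof}
We may assume $Q\le N^2$, since $\tau\le N$. With $L_*$ and $C_1$ from
Lemma~\ref{lem:smooth}, put
\[
T=\lfloor\tau/\Gamma\rfloor,\qquad \ell=\frac{L_*\eps}{\lambda L_f},\qquad
\mathcal E=\frac{L_f\ell^2}{L_*}.
\]
Thus $\mathcal E/\ell=\eps/\lambda$. Let $h$ be the largest integer with
$2C_1\mathcal E2^h\le\Delta$. Then $2^h$ is comparable to $N$, with absolute
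constants. If the constant $C$ in the statement is large, then $T$ is large,
$2^h\ge T$, $h\ge i_0$, and $\rho_M=2^{2h/3}\ge\sqrt N$. Choose $p\ge h$ of order
$\log N$ such that $(N^2+1)M\exp(-p/4)\le1/10$. By \eqref{eq:sizes} and
\eqref{eq:d0}, we have $d_0\le j$.

Write $\sigma=\sigma_{\nb+1-j}$. The entries of $\mathsf D$ lie in $[1,\tau]$, so
$\sigma_{\nb+1-i}\le\sigma\mathsf D_{ii}\le\sigma_i$ for $i\le d_0$. In the plane
spanned by the left singular vectors of $B$ with indices $i$ and $\nb+1-i$,
choose a unit vector $W_i$ with $\|B^\top W_i\|=\sigma\mathsf D_{ii}$. Let $V_i$
be the normalization of $B^\top W_i$. The matrices $W$ and $V$ with these columns
satisfy
\begin{equation}\label{eq:embed}
W^\top W=V^\top V=I,\qquad AV=0,\qquad W^\top B=\sigma\mathsf DV^\top .
\end{equation}
Define $X(x)=V^\top(x-x^{(0)})/\ell$ and
\[
f_0(x)=\mathcal E\,\varphi(X(x)),\qquad
g(y)=\mathcal E\,\gamma\Big(\frac{W^\top(y-\Ab x^{(0)}-\bb)}{\sigma\ell}\Big).
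\]
The gradient of $f_0$ is $L_f$-Lipschitz. The function $g$ is convex, with
Lipschitz constant at most $C\sqrt T\eps/\sigma$. Since $\gamma\ge0=\gamma(0)$,
Lemma~\ref{lem:smooth} bounds the initial gap by
$\mathcal EC_1(2^h+T)\le\Delta$. So every realization satisfies
Assumption~\ref{ass}. Because $W$ has orthonormal columns, one oracle call for
$(f_0,g)$ is answered by one call for $(\varphi,\gamma)$ with a rescaled step
size.

Let $x^*$ be an $\eps$-KKT point. Feasibility gives
$\Ab(x^*-x^{(0)})=B(x^*-x^{(0)})$, so the argument of $\gamma$ at $x^*$ is
$\mathsf DX(x^*)$. Multiply the KKT residual by $V^\top$ and use
\eqref{eq:embed}. We obtain
\[
\frac{\mathcal E}{\ell}\,\big\|\nabla\varphi(X(x^*))+\mathsf D\zeta\big\|\le\eps
\quad\text{for some }\zeta\in\partial\gamma(\mathsf DX(x^*)).
\]
Lemma~\ref{lem:stationary} gives $d_M(X(x^*))\le2$. Since
$\delta/\ell\le\sqrt N\le\rho_M$, every $(\delta,\eps)$-KKT point $x$ satisfies
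$d_M(X(x))\le3$. Lemma~\ref{lem:count} now yields $Q+1\ge cT2^h\ge c\tau N$. As
$\tau N$ is large, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:diag}
Let $d\ge C$ and $\kappa\ge C$. Let $\Ab$ be the $d\times d$ diagonal matrix with
$\lfloor d/2\rfloor$ entries equal to $\kappa$ and the others equal to $1$, and
let $n=0$. Suppose that
\[
C\min\{\kappa,d^{2/3}\}\le N\le\exp(c\sqrt d),\qquad
0\le\delta\le\sqrt{\Delta/L_f}.
\]
Then every randomized algorithm that finds a $(\delta,\eps)$-KKT point with
probability at least $1/2$ under Assumption~\ref{ass} needs at least
\[
c\,\min\{\kappa,d^{2/3}\}\,L_f\Delta\,\eps^{-2}
\]
calls to \eqref{eq:oracle} in the worst case.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $j=\lfloor d/2\rfloor$ and
$\tau=\min\{\kappa,c'd^{2/3}\}$, where $c'$ is a small absolute constant.
\end{proof}

\section{Comparison with upper bounds}\label{sec:upper}
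The next proposition combines standard tools. It shows that both the oracle
access to $g$ and a dimension requirement are necessary in
Theorem~\ref{thm:main}. Cutting planes are used for subproblems with few
constraints in \cite{Xu}.

\begin{proposition}\label{prop:upper}
Suppose Assumption~\ref{ass} holds, the matrices and $l_g$ are known, $N\ge1$,
and $\delta>0$. Put $\zeta=\min\{L_f\delta^2,\eps^2/(144L_f)\}$. Then a
$(\delta,\eps)$-KKT point can be found with
\[
O\Big(N\,\nb\,\log\Big(2+\frac{l_g^2\sigma_1^2}{L_f\zeta}\Big)\Big)
\]
calls to \eqref{eq:oracle}. If $g$ is known explicitly, for instance if $g=0$,
then $O(N)$ calls suffice.
\end{proposition}

\begin{proof}
Given a feasible $x$, compute a feasible point $x^+$ that minimizes
\[
x'\mapsto\ip{\nabla f_0(x)}{x'-x}+L_f\|x'-x\|^2+g(\Ab x'+\bb)
\]
over the feasible set to within $\zeta$ in value. Let $x^*$ be the exact
minimizer. Strong convexity gives $\|x^+-x^*\|\le\min\{\delta,\eps/(12L_f)\}$,
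and smoothness gives
\[
F_0(x^+)\le F_0(x)+\zeta-\tfrac{L_f}2\|x^+-x\|^2 .
\]
So within $144N+1$ iterations some step has $\|x^+-x\|\le\eps/(6L_f)$. The KKT
residual of $x^*$ is then at most $3L_f\|x^*-x\|\le\eps$, and we return $x^+$. If
$g$ is known, each iteration needs one call.

Otherwise, put $x^c=x-P_{\ker A}\nabla f_0(x)/(2L_f)$. The point $x^*$ lies in
the ball of radius $l_g\sigma_1/(2L_f)$ about $x^c$ in the $\nb$-dimensional
space $x^c+\operatorname{range}(B^\top)$. Replace $g$ by its Moreau envelope with
parameter $\zeta/l_g^2$. This changes values by at most $\zeta/2$, and one call
gives the value and gradient of the envelope. On the ball, the resulting
objective varies by at most $2l_g^2\sigma_1^2/L_f$. After $s$ steps, the center
of gravity method has error at most a constant times this variation times
$(1-1/\mathrm e)^{s/\nb}$; see \cite[Theorem 2.1]{Bubeck}. Requiring error
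$\zeta/2$ gives the bound.
\end{proof}

\begin{remark}
We record what the upper and lower bounds imply together.
\begin{enumerate}
\item[(i)] PG-RPD uses $O(\kappa N\log(1/(\delta\eps)))$ calls, with further
logarithmic dependence on the data \cite{LLXupper}. By
Corollary~\ref{cor:diag}, this is optimal up to logarithmic factors among all
randomized algorithms when $\kappa\ge C$, $N\ge C\kappa$ and
$d\ge C(\kappa^{3/2}+\log^2N)$. By Proposition~\ref{prop:upper}, the order
$\kappa N$ can be beaten once $d$ is smaller than $\kappa$ by more than a
logarithmic factor.

\item[(ii)] The difficulty can come entirely from the interaction of $g$ with
the constraints. Take $\Ab=[0,\ I]$ and $A=[G,\ -I]$, where $G$ is diagonal with
half of its entries equal to $1$ and half equal to $s<1$. Then $A$ has condition
number at most $\sqrt2$, and the proximal mapping of $g(\Ab\,\cdot)$ costs one
call. This gives the first oracle of \cite{LLXlower}, together with exact
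projection onto the feasible set. The singular values of $B$ are $1/\sqrt2$ and
$s/\sqrt{1+s^2}$. So $\kappa$ and $\kappa_{\nb/2}$ are both of order $1/s$, and
Theorem~\ref{thm:main} gives $\Omega(\kappa N)$ in the range stated in (i).

\item[(iii)] The theorem also applies to the path-difference matrices in
Appendix~A of \cite{LLXupper}. With $m_1=2$ in the notation used there, $B$ is
equivalent to a multiple of $J_{m_2}\otimes I_{\bar d}$, so $\kappa_{\bar d}$ is
of order $\kappa$. For $\kappa\ge C$ and $N\ge C\kappa$, these matrices are hard
for all algorithms as soon as $\bar d\ge C(\kappa^{3/2}+\log^2N)$, provided $g$
may be a general convex function.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For large $\kappa$ and $N/\kappa$, we have shown that the factor $\kappa$ in the
complexity of \eqref{eq:P} persists with known matrices, unlimited memory and
randomization, in dimension $O(\kappa^{3/2}+\log^2N)$. A single convex
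regularizer can present a long sequence of independent ill-conditioned problems
in the same coordinates. Two questions remain. The first is the exact complexity
when $\kappa\gg d^{2/3}$, where the coefficient of $N$ lies between $d^{2/3}$ and
$\min\{\kappa,d\}$ up to logarithmic factors. The second is whether the term
$\log^2N$ can be removed from the dimension, as it can for unconstrained smooth
problems \cite{Seven}.

\begin{thebibliography}{99}
\bibitem{Xu} Y.~Xu, \emph{First-order methods for problems with $O(1)$
functional constraints can have almost the same convergence rate as for
unconstrained problems}, SIAM J. Optim., 32 (2022).
\end{thebibliography}

\end{document}
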